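# The Price of a Small Shortfall: Lower Bounds for Target Set Selection under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Target Set Selection (MINTSS) asks for the fewest seeds whose expected spread in an $n$-node social network reaches a threshold $\eta$. Goyal, Bonchi, Lakshmanan and Venkatasubramanian showed that if the spread may fall short by $\epsilon$, the greedy algorithm is within a factor $1+\ln(\eta/\epsilon)$ of the optimum. They conjectured that this is essentially best possible. The factor grows without bound as $\epsilon$ shrinks, which the hardness of set cover cannot explain.

We show that this growth is necessary in directed networks under the linear threshold model, assuming that NP has no randomized quasi-polynomial-time algorithms. For every shortfall $\epsilon(n)\le1$ that is at least inverse quasi-polynomial, the best worst-case ratio is $\Theta(\ln(\eta/\epsilon))$. For smaller shortfalls, as long as $\ln(n/\epsilon)\le 2^{(\log n)^{1-\xi}}$ for a fixed $\xi>0$, it is $(\ln(\eta/\epsilon))^{1-o(1)}$. Hence MINTSS with no shortfall cannot be approximated within $2^{(\log n)^{1-\xi}}$, although the spread is submodular. The hard instances have unit costs, in-degree at most two and $\eta=n-\epsilon$. The same lower bounds apply to the budget overrun in the minimum propagation time problem (MINTIME), however much extra time is allowed.

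**Keywords:** Social Networks · Linear Threshold Model · Hardness of Approximation · MINTSS · MINTIME

## 1 Introduction

A viral marketing campaign activates a few users of a social network and relies on them to influence others. Kempe, Kleinberg and Tardos (2003) studied how to maximize the expected spread of a given number of seeds under the *independent cascade* (IC) and *linear threshold* (LT) models. Goyal, Bonchi, Lakshmanan and Venkatasubramanian (2010) fixed the required spread $\eta$ instead. They minimized either the number of seeds (MINTSS) or the propagation time under a budget (MINTIME).

Their guarantees involve a *shortfall* $\epsilon$: the greedy algorithm reaches spread $\eta-\epsilon$ with $1+\ln(\eta/\epsilon)$ times the optimal budget. They conjectured that the factor $(1-\delta)\ln(\eta/\epsilon)$ is hard to achieve under IC and LT. As evidence they gave a lower bound for general submodular functions, derived from set cover.

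That evidence leaves two gaps. First, the usual encoding of set cover fails under LT, where the weights entering a node sum to at most one. Second, their argument treats small shortfalls by rescaling the function. Rescaling leaves $\eta/\epsilon$ unchanged, so the bound is never more than logarithmic in the size of the instance. It therefore remained possible that the term $\ln(1/\epsilon)$ is peculiar to the greedy algorithm, and that another method has ratio $O(\log n)$ with no shortfall at all. We rule this out for LT.

### 1.1 Our Contributions

All results concern the LT model on directed graphs with unit costs. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

- We first show that the greedy guarantee can be attained in time polynomial in $\log(1/\epsilon)$, up to a factor $1+\phi$ and two extra seeds (Section 4.1, Theorem 1). Thus estimating the spread is no obstacle at any precision.

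- Our main result is that the ratio $\Lambda^{1-O(1/\log\log n)}$ is unattainable, where $\Lambda=\ln(n/\epsilon)$, throughout the range $\ln n\le\Lambda\le2^{(\log n)^{1-\xi}}$ (Section 4.2, Theorem 2). For $\Lambda\le(\log n)^d$ this is $\Omega_d(\ln(\eta/\epsilon))$. In that range it proves the conjecture for LT up to a constant factor. We do not obtain the conjectured constant $1$.

- It follows that MINTSS with no shortfall has no $2^{(\log n)^{1-\xi}}$-approximation (Corollary 1).

- The same lower bounds hold for the budget overrun in MINTIME, with arbitrary slack in time (Section 5, Theorem 3).

Our hard instances have $\eta=n-\epsilon$. With unit costs, a superlogarithmic lower bound requires $\eta$ to be very close to $n$ (Section 3). With node costs, our bounds also hold for thresholds below half the number of nodes.

Section 2 gives definitions and Section 3 reviews earlier work. Sections 4 and 5 treat MINTSS and MINTIME, and Section 6 lists open problems.

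## 2 Preliminaries

We write $\log$ for the binary logarithm and $[m]$ for $\{1,\dots,m\}$. The *density* $\operatorname{dens}(S)$ is the fraction of the ground set that $S$ occupies. We ignore the exponentially small error of sampling rational distributions with fair coins. Randomized algorithms must succeed with probability at least $2/3$.

An LT network is a digraph $G=(V,E)$ with $n$ nodes and weights $b_{u,v}\ge0$ satisfying $\sum_u b_{u,v}\le1$. Each node draws a uniform threshold from $[0,1]$ and becomes active once the weight of its active in-neighbors reaches it. We use the equivalent description of Kempe et al. (2003). Each node $v$ independently *picks* at most one in-neighbor, choosing $u$ with probability $b_{u,v}$. A node ends up active exactly when following picks from it leads to a seed.

The expected spread $\sigma(S)$ of a seed set $S$ is monotone and submodular. We write $\sigma^t(S)$ for the expected spread after $t$ steps, and call $Z(S)=n-\sigma(S)$ the *deficit*. A network is *plain* if all in-degrees are at most two and every arc into $v$ has weight $1/\operatorname{indeg}(v)$.

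**Problem 1 (MINTSS).** Given $G$ and $\eta\le n$, minimize $|S|$ subject to $\sigma(S)\ge\eta$. The optimum is denoted $OPT$.

**Problem 2 (MINTIME).** Given $G$, $k$ and $\eta$, minimize $t$ subject to $\sigma^t(S)\ge\eta$ for some $S$ with $|S|\le k$.

Our reduction passes through a multicut problem. A *cut system* is an acyclic digraph on a vertex set $W$ together with a set $P$ of *demands*. Each demand $p$ has two disjoint sets $A_p,B_p\subseteq W$, and a *$p$-path* is a directed path from $A_p$ to $B_p$.

- A *multicut* is a vertex set that meets every $p$-path, for every $p$.
- A set *$\rho$-blocks* $p$ if it meets every $p$-path with at most $\rho$ vertices.
- The system has *branching* at most $D$ if all out-degrees and all $|A_p|$ are at most $D$, and each vertex lies in $B_p$ for at most $D$ demands.

For an integer $c$, we write $\bar c=(c,c^2)$.

## 3 Related Work

The closest upper bound is due to Zhang et al. (2014). For unit costs and $\eta<n$, they remove the shortfall by adding one seed and obtain a ratio of about $\ln(\eta n/(n-\eta))$. This is $O(\log n)$ unless $n-\eta$ is superpolynomially small. We use their extra-seed argument in Theorem 1. Corollary 1 shows that the dependence on $n-\eta$ cannot be removed.

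Chen (2009) proved $2^{(\log n)^{1-\xi}}$-hardness for *deterministic* thresholds, where the spread is not submodular. For random thresholds, Kempe et al. (2003) gave a reduction from vertex cover. Influence maximization under LT is APX-hard on undirected graphs (Schoenebeck and Tao 2019) and on acyclic graphs (Liu and Tao 2026). We know of no earlier superlogarithmic lower bound for Problem 1 under LT.

Chuzhoy and Khanna (2009) proved that directed multicut is hard to approximate within $2^{\Omega((\log n)^{1-\xi})}$. Guruswami and Lee (2015) proved $\Omega(\ell)$-hardness for hitting cycles of constant length $\ell$. We need more than these statements provide: an unbounded gap that is proportional to the number of *bits* needed to specify a surviving path step by step.

Several ingredients are adapted from earlier work.

- Lemma 3 uses the multilayered PCP and biased long code of Dinur et al. (2005), whose hardness bound for hypergraph vertex cover was recently improved by Karthik and Minzer (2026). We need a counting version with explicit dependence on a growing hyperedge size. We prove it by a sequential coupling in the manner of Marton (1986).
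- Lemma 4 follows Chuzhoy and Khanna in using labels to exclude unintended paths; see also Bodwin et al. (2023). The underlying convexity argument goes back to Behrend (1946).
- Lemma 5 amplifies a gap by substitution, as Alekhnovich et al. (2001) do for monotone formulas. Here the substitution must take place inside one graph, while keeping the branching of the frequent steps small.

## 4 Minimum Target Set Selection

### 4.1 A Bicriteria Approximation at Every Precision

**Theorem 1.** *Given an LT network, rationals $0<\epsilon<\eta\le n$ in binary, and $\phi\in(0,1]$, a randomized algorithm finds $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$|S|\le(1+\phi)\,OPT\,\ln(\eta/\epsilon)+2 .$$
*Its running time is polynomial in the input length and $1/\phi$.*

**Lemma 1.** *The deficit $Z(S)$ can be estimated within a factor $1\pm\vartheta$, with failure probability $2^{-n}/(3n^2)$, in time polynomial in the input length and $1/\vartheta$.*

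**Proof.** Consider the matrix indexed by $V\setminus S$ with diagonal entries $\sum_u b_{u,v}$ and off-diagonal entries $-b_{u,v}$. By the directed matrix-tree theorem (Chaiken 1982), its determinant is the total weight of the spanning forests rooted at $S$. This is the probability that all nodes become active.

So we can compute exactly the probability of the event $\mathcal F$ that some node stays inactive. We can also do so after fixing the picks of any nodes, by setting their incoming weights to $0$ or $1$. Hence we can sample the picks one node at a time, conditioned on $\mathcal F$.

If $\Pr[\mathcal F]=0$, the deficit is zero. Otherwise it is $\Pr[\mathcal F]$ times the conditional mean of the number of inactive nodes. That number lies in $[1,n]$, so Hoeffding's inequality completes the proof. ∎

**Proof of Theorem 1.** Use estimates $\hat Z$ with $\vartheta=\phi/(8n)$. Start from $S=\emptyset$. While $\hat Z(S)>(1-\vartheta)(n-\eta+\epsilon)$, add the node $v\notin S$ that minimizes $\hat Z(S\cup\{v\})$. At most $n^2$ nonempty sets are evaluated, so we may assume that all estimates are accurate. On termination, $\sigma(S)\ge\eta-\epsilon$.

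Let $\Delta$ be the best marginal gain at $S$. Submodularity gives $\Delta\ge(\eta-\sigma(S))/OPT$. Seeding the node most likely to be inactive shows that $\Delta\ge Z(S)/n$. The chosen node therefore gains at least
$$\Delta-2\vartheta Z(S)\ge(1-\phi/4)\Delta\ge\Delta/(1+\phi).$$
After $\lceil(1+\phi)OPT\ln(\eta/\epsilon)\rceil$ steps we have $Z(S)\le n-\eta+\epsilon$. One more step multiplies $Z(S)$ by at most $1-3/(4n)\le1-2\vartheta$, and the loop stops. ∎

### 4.2 An Inapproximability Result

Fix $\xi\in(0,1)$. A *$\xi$-shortfall* is a rational function $\epsilon(n)\in(0,1]$, computable in time polynomial in $n$, such that for all large $n$,
$$\Lambda:=\ln(n/\epsilon(n))\le 2^{(\log n)^{1-\xi}} .$$
Here "rational" refers to its values. Note that $\Lambda\ge\ln n$ and $\Lambda\ge\ln(\eta/\epsilon)$.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. For each $\xi\in(0,1)$ there is a constant $C$ such that, for every $\xi$-shortfall $\epsilon$, no randomized polynomial-time algorithm for MINTSS under LT guarantees*
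$$\sigma(S)\ge\eta-\epsilon\qquad\text{and}\qquad|S|\le\Lambda^{1-C/\log\log n}\cdot OPT .$$
*This holds even for plain networks with $\eta=n-\epsilon$.*

**Corollary 1.** *Under the same assumption, the following hold for randomized polynomial-time algorithms for MINTSS under LT.*

1. *For each $d\ge1$ there is $c_d>0$ such that the ratio $c_d\Lambda$ is unattainable for every polynomial-time computable $\epsilon(n)\le1$ with $\Lambda\le(\log n)^d$ for large $n$. In particular, for every integer $b\ge0$, the ratio $c_2(b+1)\ln n$ is unattainable with shortfall $n^{-b}$.*
2. *With no shortfall, the ratio $2^{(\log n)^{1-\xi}}$ is unattainable for every fixed $\xi\in(0,1)$.*

**Proof.** For the first claim, take $\xi=1/2$ and note that $\Lambda^{C/\log\log n}\le2^{Cd}$. For the second, we may assume $\xi$ is rational. Choose a $(\xi/2)$-shortfall with $\Lambda=\Theta(2^{(\log n)^{1-\xi/2}})$. A solution with no shortfall also satisfies $\sigma(S)\ge\eta-\epsilon$. ∎

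The theorem follows from a gap reduction.

**Lemma 2.** *For each $\xi\in(0,1)$ there is $C$ such that the following holds for every $\xi$-shortfall $\epsilon$. A randomized quasi-polynomial-time reduction maps each sufficiently large 3SAT formula $\psi$ to a plain $n$-node network and an integer $k$. With $g=\Lambda^{1-C/\log\log n}$:*

1. *If $\psi$ is satisfiable, some set of $k$ seeds has deficit at most $\epsilon$.*
2. *Otherwise, with probability at least $3/4$, every set of at most $gk$ seeds has deficit greater than $4\epsilon$.*

**Proof of Theorem 2.** Run the supposed algorithm on this network with $\eta=n-\epsilon$. Accept if its output has at most $gk$ seeds and estimated deficit at most $3\epsilon$, using Lemma 1 with $\vartheta=1/4$. Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones with probability at most $1/4+o(1)$. ∎

If node costs are allowed, add $n$ isolated nodes of cost $n$ each. A solution of cost at most $gk<n$ cannot use them. The gap is unchanged, and $\eta$ is now less than half the number of nodes.

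### 4.3 Inapproximability Proofs

We now prove Lemma 2. Under LT, a cycle of picks that contains no seed stays inactive. A small deficit therefore forces the seeds to meet every cycle of appreciable probability. We build a cut system with gap $g$ in which a surviving path is followed with probability about $e^{-O(g)}$, and then close its paths into cycles.

A single large cut system would branch too much at every step. We instead nest systems of increasing size, so that steps with high branching are rare. For the losses to remain bounded, almost all of these systems need a gap nearly equal to their path length. The next lemma provides this.

**Lemma 3.** *There are absolute constants $r_0,C_0\ge1$ with the following property. Call $(r,\delta)$ admissible if $r$ and $1/\delta$ are powers of two, $\delta\le1/16$ and $r\ge\max(r_0,\delta^{-6})$. Put $\rho=(1+2\delta)r$.*

*Given an admissible pair and a formula $\psi$ of size $n_0$, one can construct in time $2^{r^{C_0/\delta^5}\log n_0}$ a set $X$ and an explicit distribution $\nu$ on subsets of $X$, called hyperedges. Each hyperedge has between $2$ and $\rho$ elements, and:*

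1. *If $\psi$ is satisfiable, a set of density $1/r$ meets every hyperedge.*
2. *Otherwise, every set of density at least $\delta$ contains a $\nu$-random hyperedge with probability at least $\gamma=\exp(-r^6)$.*

Lemma 3 is proved in Appendix A. We next turn hyperedges into paths.

**Lemma 4.** *Given $\psi$, an admissible pair $(r,\delta)$ and $0<\zeta\le1/16$, a randomized algorithm constructs a cut system of branching $D$, where $\log D=O(r^6+\log(1/\zeta))$, such that:*

1. *If $\psi$ is satisfiable, there is a multicut of density $1/r$.*
2. *Otherwise, with probability at least $1-2\zeta$, every vertex set $S$ $\rho$-blocks at most a fraction $(1+5\delta)(\operatorname{dens}(S)+\zeta)$ of the demands.*

*Its time is polynomial in the time bound of Lemma 3 and the bit length of $\zeta$.*

**Proof.** Take $(X,\nu)$ from Lemma 3 and set
$$J=\rho/\delta,\qquad T=\rho^J,\qquad\zeta'=\delta\zeta^3/30,$$
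$$w=\Big\lceil\frac{\ln(1/\zeta')}{\gamma\delta}\Big\rceil,\qquad M=\frac{|X|wT}{\delta},\qquad Q=TM^2+1 .$$
Let $Y=[T]\times\mathbb Z_Q^2$. For each $y\in\mathbb Z_Q^2$ and each *slope* $c\in[M]$ there is a *line* $\{(\tau,y+\tau\bar c):\tau\in[T]\}$, ordered by $\tau$. The lines of any one slope partition $Y$. The vertex set is $W=X\times[w]\times Y$. The demands are the lines, so $|P|=|W|/\delta$.

For each line $\ell$ and each $j\in[w]$, independently draw a hyperedge $e_{\ell,j}=\{x_1,\dots,x_d\}$ from $\nu$. For all $i<d$ and all points $u$ preceding $u'$ on $\ell$, add the arc
$$(x_i,j,u)\to(x_{i+1},j,u').$$
For all $u\in\ell$, put $(x_1,j,u)$ in $A_\ell$ and $(x_d,j,u)$ in $B_\ell$. The graph is acyclic because $\tau$ increases along arcs.

*Satisfiable case.* Consider an $\ell$-path, where $\ell$ has slope $c$. Suppose its $i$th arc has slope $c_i$ and advances $\tau$ by $\Delta_i>0$. Both ends lie over $\ell$, so $\sum_i\Delta_i(\bar c_i-\bar c)\equiv0\pmod Q$. By the choice of $Q$, this sum is zero over the integers.

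Subtracting $2c$ times its first coordinate from its second gives $\sum_i\Delta_i(c_i-c)^2=0$. So every arc belongs to $\ell$, and the path visits all elements of some $e_{\ell,j}$. Hence if $K\subseteq X$ meets all hyperedges, then $K\times[w]\times Y$ is a multicut.

*Unsatisfiable case.* Fix $S\subseteq W$, and call vertices outside $S$ *free*. Call $\ell$ *light* if at least a $3\delta$ fraction of $X\times[w]\times\ell$ is free. By Markov's inequality, the fraction of lines that are not light is at most $\operatorname{dens}(S)/(1-3\delta)$.

Let $\ell$ be light. For at least $\delta w$ indices $j$, at least a $2\delta$ fraction of $X\times\{j\}\times\ell$ is free. Fix such a $j$. For $0\le i\le J$, split $\ell$ into $\rho^i$ equal intervals. Let $f_i$ be the fraction of pairs $(x,I)$, with $I$ one of these intervals, for which $\{x\}\times\{j\}\times I$ contains a free vertex. Then
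$$1\ge f_0\ge\dots\ge f_J\ge2\delta,$$
so $f_i-f_{i+1}\le1/J$ for some $i<J$.

At this scale, the fraction of pairs $(x,I)$ with a free vertex over *each* of the $\rho$ subintervals of $I$ is at least $f_i-\rho(f_i-f_{i+1})\ge\delta$. So for some $I$, these elements $x$ form a set $X'$ of density at least $\delta$. If $e_{\ell,j}\subseteq X'$, we obtain a free $\ell$-path with at most $\rho$ vertices by using successive subintervals. This happens with probability at least $\gamma$.

Thus a light line is $\rho$-blocked only if an event of probability at most $(1-\gamma)^{\delta w}\le\zeta'$ occurs. These events are independent across lines. Let $s\ge\max(1,\zeta|W|/2)$. The probability that some set of size $s$ blocks $s$ of its light lines is at most
$$\binom{|W|}{s}\binom{|P|}{s}(\zeta')^s\le\Big(\frac{2e}{\zeta}\cdot\frac{2e}{\delta\zeta}\cdot\zeta'\Big)^s\le\zeta^s .$$
These bounds sum to at most $2\zeta$. Outside this failure event, every set $S$ of such a size blocks at most a fraction
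$$\frac{\operatorname{dens}(S)}{1-3\delta}+\frac{|S|}{|P|}\le(1+5\delta)\operatorname{dens}(S)\tag{1}$$
of the lines.

*Branching.* Define the *load* of $(x,j,u)$ as the number of lines $\ell\ni u$ with $x\in e_{\ell,j}$. The average load is at most $w\rho T/\delta$. Let $W_0$ consist of the $\lfloor\zeta|W|\rfloor$ vertices of largest load. Delete all arcs incident to $W_0$, and remove $W_0$ from all sets $A_\ell$ and $B_\ell$.

The remaining loads are at most $w\rho T/(\delta\zeta)$. So the branching is at most $D=w\rho T^2/(\delta\zeta)$, as required. Multicuts remain multicuts.

If $S$ blocks a line after this deletion, then $S\cup W_0$ blocked it before. The empty set blocked no line, and a nonempty $S\cup W_0$ has size at least $\max(1,\zeta|W|/2)$. Applying (1) to $S\cup W_0$ proves the second claim. ∎

The next lemma nests cut systems. System $1$ is innermost.

**Lemma 5.** *Let $\mathcal D_1,\dots,\mathcal D_h$ be cut systems, where $\mathcal D_i$ has vertices $W_i$, demands $P_i$ and branching at most $D_i$. In time polynomial in $\prod_i|W_i||P_i|$ one can construct a cut system $\mathcal D$, each of whose arcs has a level in $[h]$, such that:*

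1. *Each vertex has at most $\prod_{j\le i}D_j^2$ outgoing arcs of level $i$.*
2. *If each $\mathcal D_i$ has a multicut of density $1/r_i$, then $\mathcal D$ has one of density $\prod_i1/r_i$.*
3. *Suppose every $S_i\subseteq W_i$ $\rho_i$-blocks at most a fraction $\beta_i(\operatorname{dens}(S_i)+\zeta_i)$ of $P_i$, where $\beta_i\ge1$. Let $S$ be a vertex set of $\mathcal D$ with*
$$\Big(\prod_i\beta_i\Big)\Big(\operatorname{dens}(S)+\sum_i\zeta_i\Big)<1 .$$
*Then some demand of $\mathcal D$ has a path that avoids $S$ and has at most $\rho_i\rho_{i+1}\cdots\rho_h$ arcs of level $i$, for every $i$.*

**Proof.** Let $W^\times=\prod_iW_i$ and $P^\times=\prod_iP_i$. For $p\in P^\times$, a *move of type $p$ and level $i$* goes from $v\in W^\times$ to $v'\in W^\times$, where:

- $v_j=v'_j$ for $j>i$;
- $(v_i,v'_i)$ is an arc of $\mathcal D_i$;
- $v_j\in B_{p_j}$ and $v'_j\in A_{p_j}$ for $j<i$.

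These conditions involve only $p_1,\dots,p_{i-1}$. We add a label that forces a path to use moves of one type.

Order each $W_i$ topologically. Let $\operatorname{rk}_i(v)$ be the lexicographic rank of $(v_h,\dots,v_i)$, with $v_h$ most significant. No move decreases any $\operatorname{rk}_j$, and a move of level $i$ strictly increases $\operatorname{rk}_1,\dots,\operatorname{rk}_i$.

Number $P^\times$ lexicographically from $0$, with $p_1$ most significant, and let $\operatorname{pos}(p)$ be the number of $p$. The types that agree with $p$ in coordinates $1,\dots,i-1$ form an interval. Let $c_i(p)$ be twice its midpoint. For fixed $i$ these intervals have equal length, so for all $p,q\in P^\times$,
$$|c_i(q)-2\operatorname{pos}(p)|\ge|c_i(p)-2\operatorname{pos}(p)|,\tag{2}$$
with equality only if $q_j=p_j$ for all $j<i$.

Put $Q=4h|W^\times||P^\times|^2+1$ and
$$F(v,p)=\sum_{i=1}^h\operatorname{rk}_i(v)\,\overline{c_i(p)}\in\mathbb Z_Q^2 .$$
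The vertex set of $\mathcal D$ is $W^\times\times\mathbb Z_Q^2$, and its demands are the pairs $(p,y)\in P^\times\times\mathbb Z_Q^2$. Each demand defines an embedding
$$v\mapsto(v,\,y+F(v,p)).$$
Its two terminal sets are the images of $\prod_iA_{p_i}$ and $\prod_iB_{p_i}$. The images of all moves of type $p$ are arcs of $\mathcal D$. The graph is acyclic because $\operatorname{rk}_1$ increases.

*Claim 1.* Along a move of level $i$, the change in $F$ depends only on $v$, $v'$ and $p_1,\dots,p_{i-1}$. An arc of level $i$ leaving a given vertex is therefore determined by $v'_i$ and the pairs $(p_j,v'_j)$ for $j<i$. There are at most $D_i\prod_{j<i}D_j^2$ choices.

*Claim 2.* Take a path for the demand $(p,y)$. Suppose its arc $e$ comes from a move of type $q^e$ and increases $\operatorname{rk}_i$ by $\Delta_i^e\ge0$. Comparing the labels at the two ends gives
$$\sum_{e,i}\Delta_i^e\Big(\overline{c_i(q^e)}-\overline{c_i(p)}\Big)\equiv0\pmod Q .$$
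Both coordinates are less than $Q$ in absolute value, so both are zero. Subtracting $4\operatorname{pos}(p)$ times the first from the second gives
$$\sum_{e,i}\Delta_i^e\Big[\big(c_i(q^e)-2\operatorname{pos}(p)\big)^2-\big(c_i(p)-2\operatorname{pos}(p)\big)^2\Big]=0 .$$
By (2), every term vanishes. If $e$ has level $i$, then $\Delta_i^e>0$, so $q^e$ agrees with $p$ in all coordinates below $i$. Hence the path projects to a sequence of moves of type $p$ from $\prod_iA_{p_i}$ to $\prod_iB_{p_i}$.

Let $K_i$ be a multicut of $\mathcal D_i$. The last coordinates of this sequence trace a $p_h$-path, so they visit some $x\in K_h$. While the last coordinate equals $x$, the others form a sequence of the same kind for $\mathcal D_1,\dots,\mathcal D_{h-1}$. By induction the sequence meets $\prod_iK_i$. Thus $(\prod_iK_i)\times\mathbb Z_Q^2$ is a multicut.

*Claim 3.* Choose $(p,y)$ uniformly. For a suffix $a=(v_{i+1},\dots,v_h)$, define *regular $i$-paths over $a$* recursively. For $i=0$, the only one is the single vertex $a$. For $i\ge1$, take a $p_i$-path $x_1,\dots,x_d$ with $d\le\rho_i$, and concatenate regular $(i-1)$-paths over $(x_1,a),\dots,(x_d,a)$. Consecutive pieces are joined by moves of type $p$ and level $i$.

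Let $\mathcal E_i(a)$ be the event that the image of every regular $i$-path over $a$ meets $S$. Let $e_i$ be the average of $\Pr[\mathcal E_i(a)]$ over all $a$. Since $y$ is uniform, $e_0=\operatorname{dens}(S)$.

Fix $i\ge1$ and $a$. For $j>i$, the rank $\operatorname{rk}_j$ depends only on $a$. The vector
$$y'=y+\sum_{j>i}\operatorname{rk}_j(a)\,\overline{c_j(p)}$$
is uniform and independent of $p$. For $v$ with suffix $a$, the label $y+F(v,p)$ is determined by $v$, $y'$ and $p_1,\dots,p_{i-1}$. Consequently the set
$$S_i=\{x\in W_i:\mathcal E_{i-1}(x,a)\text{ holds}\}$$
is independent of $p_i$. The event $\mathcal E_i(a)$ holds exactly when $S_i$ $\rho_i$-blocks $p_i$. Averaging gives $e_i\le\beta_i(e_{i-1}+\zeta_i)$.

It follows that $e_h<1$. So for some demand, the image of a regular $h$-path avoids $S$. It has at most $\rho_i\cdots\rho_h$ arcs of level $i$. ∎

**Proof of Lemma 2.** Let $\psi$ have size $n_0$. Put $H=\lceil\log n_0\rceil$ and $n=2^{H^{\lceil4/\xi\rceil}}$, which is quasi-polynomial in $n_0$.

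*Choosing the levels.* Fix an integer constant $a_0\ge5$ with $2^{2^{a_0}}\ge r_0$. Let $a_1$ be the largest integer with $2^{20}C_02^{a_1}\le\log H$. For large $n_0$ we have $a_1>a_0$. For $a_0\le a\le a_1$, set
$$r(a)=2^{2^a},\qquad\delta(a)=2^{-4-\lfloor\min(a-a_0,\;a_1-a)/5\rfloor}.$$
These pairs are admissible, and $\sum_a\delta(a)\le2$. Since $\delta(a)^{-5}\le2^{20+a_1-a}$, we also have $r(a)^{C_0/\delta(a)^5}\le H$. Put
$$\kappa=2^{-a_1}\log\Lambda,\qquad\text{so that}\qquad1\le\kappa=O\Big(\frac{\log\Lambda}{\xi\log\log n}\Big).$$

Let $R$ be a power of $r(a_0)$ with $\sqrt\Lambda\le R\le\Lambda$, to be fixed below. Since $\log R\ge\log H\ge20\cdot2^{a_1}$, binary expansion gives
$$\log R=\sum_{a=a_0}^{a_1}m_a2^a,$$
with $m_a\in\{20,21\}$ for $a<a_1$ and $0\le m_{a_1}\le\kappa$. List each pair $(r(a),\delta(a))$ exactly $m_a$ times, in increasing order of $a$, and call the list $(r_i,\delta_i)_{i\in[h]}$. Then $\prod_ir_i=R$ and $h\le\log\Lambda$. Define
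$$\Pi=\prod_i(1+5\delta_i)=2^{O(\kappa)},\qquad\zeta_i=\frac{2^{-i}}{8\Pi}.$$

Apply Lemma 4 to each $(r_i,\delta_i,\zeta_i)$, and combine the results by Lemma 5. Let $W$ be the resulting vertex set and $N=|W|$. Each system has size $2^{O(H^2)}$, so $N\le2^{O(hH^2)}=n^{o(1)}$.

If $\psi$ is satisfiable, there is a multicut of size $N/R$. Otherwise, with probability at least $1-2\sum_i\zeta_i\ge3/4$, every set of at most $N/(2\Pi)$ vertices is avoided by a path as in Lemma 5(3).

*Lengths.* Give each arc of level $i$ the length
$$l_i=i+1+\Big\lceil2\sum_{j\le i}\log D_j\Big\rceil=O(\kappa\,i^2r_i^6).$$
At most $21$ indices have $r_i=r(a_0)$. Every other index is preceded by at least $20$ entries equal to $\sqrt{r_i}$, so it satisfies $r_1\cdots r_{i-1}\ge r_i^{10}2^{i-21}$. A path as in Lemma 5(3) therefore has total length at most
$$\sum_il_i\,\rho_i\cdots\rho_h\le\Pi R\sum_i\frac{l_i}{r_1\cdots r_{i-1}}=O(\kappa\Pi R)\le2^{C_1\kappa}R,$$
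where $C_1$ is an absolute constant.

Now fix $R$ as the largest power of $r(a_0)$ with $2^{C_1\kappa}R\le\Lambda/4$. Then $R\ge\Lambda2^{-O(\kappa)}$, which is at least $\sqrt\Lambda$ for large $n$.

Whenever some demand has a path from $u$ to $v$, add one *closing arc* $(v,u)$ of length
$$l_*=\big\lceil\tfrac12\log(n/\epsilon)+2\log N\big\rceil .$$
By acyclicity, it is not already an arc. At every vertex, Lemma 5(1) shows that the sum of $2^{-\text{length}}$ over the outgoing arcs is at most $\sum_i2^{-i-1}+1/N\le1$.

*The network.* By Kraft's inequality, for each $v\in W$ there is a binary tree rooted at $v$ with one leaf per outgoing arc, at depth equal to that arc's length. Identify each leaf with the head of its arc. The other non-root nodes are new and private to $v$.

Add a node $o$ with no in-neighbors. Make it the second child of every tree node with one child, and the only child of every $v$ with no outgoing arc. The in-neighbors of a tree node are its children, with equal weights summing to one.

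This uses $n^{o(1)}$ nodes. Bring the total to $n$ with *followers*, each having a single in-neighbor in $W$, of weight one. Distribute them so that every vertex of $W$ has at least $N+n/(2N)$ followers. The network is plain.

Say that $v$ *selects* an arc if the picks in its tree lead from $v$ to that arc's leaf. An arc of length $l$ is selected with probability $2^{-l}$, and different vertices select independently. Set $k=N/R+1$.

*Satisfiable case.* Seed $o$ and a multicut $K$ of size $N/R$. Every node except $o$ makes a pick. So if a node stays inactive, there is a cycle of selected arcs that avoids $K$.

By acyclicity, this cycle contains a closing arc. If it contained only one, the rest would be a demand path avoiding $K$. So two closing arcs with different tails are selected. This has probability at most $N^44^{-l_*}\le\epsilon/n$, and the deficit is at most $\epsilon$.

*Unsatisfiable case.* Let $|S|\le N/(2\Pi)$. Mark $v\in W$ if $v$ or one of its private tree nodes is a seed. At most $|S|$ vertices are marked, so some demand path of length at most $\Lambda/4$ avoids them all. All its arcs and its closing arc are selected with probability at least
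$$2^{-\Lambda/4-l_*}\ge\frac{e^{-3\Lambda/4}}{2N^2}.$$
In that event the picks contain a cycle with no seed, and at least $n/(2N)$ unseeded followers stay inactive. Since $n=\epsilon e^\Lambda$,
$$Z(S)\ge\frac{\epsilon\,e^{\Lambda/4}}{4N^3}\ge\frac{\epsilon\,n^{1/4}}{4N^3}>4\epsilon .$$

Finally, $k\le2N/R$. The gap is therefore at least
$$\frac{R}{4\Pi}\ge\Lambda\,2^{-O(\kappa)}\ge\Lambda^{1-C/\log\log n}$$
for a constant $C=O(1/\xi)$. ∎

## 5 MINTIME

Given sufficiently accurate spread values, the algorithm of Goyal et al. reaches coverage $\eta-\epsilon$ in the optimal time with a budget overrun of about $1+\ln(\eta/\epsilon)$. Their hardness results for MINTIME concern IC. Under LT, we show that extra time cannot substantially reduce this overrun.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, and let $\epsilon$, $\Lambda$ and $C$ be as in Theorem 2. No randomized polynomial-time algorithm finds, on every feasible LT instance of MINTIME, a set $S$ with*
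$$|S|\le\Lambda^{1-C/\log\log n}\,k\qquad\text{and}\qquad\sigma^t(S)\ge\eta-\epsilon\ \text{ for some }t .$$
*This holds even for plain networks with $\eta=n-\epsilon$.*

**Proof.** Use the network and budget of Lemma 2, with $\eta=n-\epsilon$. If $\psi$ is satisfiable, the instance is feasible, because propagation ends within $n$ steps. The algorithm then returns at most $gk$ seeds with deficit at most $2\epsilon$.

If $\psi$ is unsatisfiable, then with probability at least $3/4$ every set of that size has deficit greater than $4\epsilon$. Stop the algorithm at its time bound, rejecting if it has no output. The test in the proof of Theorem 2 now separates the two cases. ∎

## 6 Conclusions

Under the linear threshold model, the dependence on the shortfall in the guarantee of Goyal et al. is inherent, unless NP has randomized quasi-polynomial-time algorithms. Their factor is optimal up to a constant when $1/\epsilon$ is at most quasi-polynomial. It is optimal up to $o(1)$ in the exponent as long as $\ln(n/\epsilon)\le2^{(\log n)^{1-\xi}}$. Removing the shortfall makes MINTSS hard within a factor of the same form as Chen's bound for deterministic thresholds.

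The leading constant in the conjecture remains open. Our constants $c_d$ are small and decay exponentially with $d$. It would also be interesting to obtain the same dependence on $\epsilon$ from $\mathrm P\ne\mathrm{NP}$. Our reduction relies on cycles of picks, and we make no claim about IC.

## Appendix A. Proof of Lemma 3

Notation other than that of Lemma 3 is local to this appendix. All implied constants are absolute, and $r_0$ is sufficiently large. Set
$$p=\frac1r,\quad s=(1+\delta)r,\quad K=\delta^{-4},\quad t=\delta rK,\quad m=\frac8\delta,\quad\theta=r^{-2K}.$$

**Layered constraints.** We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). In time $n_0^{O(\log(1/\theta))}$, the formula $\psi$ can be turned into a biregular bipartite graph with sides $U,U'$, an alphabet $\Sigma$ of size $\theta^{-O(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,u')$ if $\pi_e$ sends the label of $u$ to that of $u'$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a $\theta$ fraction. By cloning vertices, we may assume $|U|=|U'|$.

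Following Dinur et al. (2005), let $L$ be the disjoint union of the layers $L_i=(U')^i\times U^{m-i}$ for $i\in[m]$. Let $\Omega=\Sigma^m$. Then $|\Omega|=r^{O(\delta^{-5})}$, so $\ln|\Omega|\le r$.

A random *test* $(z,z',\pi)$ is drawn as follows. Choose independent uniform edges $e_1,\dots,e_m$. Let $z_i\in L_i$ consist of the $U'$-ends of the first $i$ edges and the $U$-ends of the others. Choose a uniform pair $i<j$, and put $z=z_i$ and $z'=z_j$. The map $\pi:\Omega\to\Omega$ applies $\pi_{e_l}$ in coordinates $i<l\le j$ and is the identity elsewhere. The test has three properties.

- **(T1)** If $\psi$ is satisfiable, some $f:L\to\Omega$ satisfies $\pi(f(z))=f(z')$ for every test. Label each coordinate by a satisfying labeling.
- **(T2)** Otherwise, $\Pr[\pi(f(z))=f'(z')]\le\theta$ for all $f,f':L\to\Omega$. Indeed, after fixing $i$, $j$ and all edges except $e_j$, coordinate $j$ of $f$ and $f'$ defines a labeling of $U\cup U'$.
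- **(T3)** A subset of $L$ of density at least $\delta/4$ contains both $z$ and $z'$ with probability at least $\delta^2/32$. Each $z_i$ is uniform in its layer, so the number $Y$ of the $z_i$ in the subset has mean at least $2$. The probability is $\mathbb E[Y(Y-1)]/(m(m-1))\ge2/m^2$.

**Construction.** Let $X=L\times[r]^\Omega$. For a uniform $x\in[r]^\Omega$, the set $x^{-1}(1)$ contains each label independently with probability $p$. Call this distribution $\mu$.

For $q\in[0,1]^s$, define a distribution $\lambda_q$ on subsets of $[s]$. Draw a uniform point of the circle $\mathbb R/\mathbb Z$, and output those $i$ whose arc $[i/s,\,i/s+q_i)$ contains it. Then $i$ is included with probability $q_i$, and
$$\lambda_q(\emptyset)\le\sum_i(1/s-q_i)_+ .\tag{3}$$
Let $\lambda$ be the mixture of $\lambda_{(p,\dots,p)}$, with weight $1-1/|\Omega|$, and the uniform distribution on subsets of $[s]$, with weight $1/|\Omega|$. A hyperedge is drawn in four steps.

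1. Draw a test $(z,z',\pi)$.
2. Independently for each $a\in\Omega$, draw $I_a\sim\lambda$. Put $A_i=\{a:i\in I_a\}$ for $i\in[s]$, and $B=\{a:I_a=\emptyset\}$. Condition this step on $|B|\le t$.
3. By a fixed rule, split $\pi(B)$ into $\delta r$ possibly empty parts $C_l$ of size at most $K$. Independently draw each $A'_l$ from $\mu$ conditioned on containing $C_l$.
4. Independently choose uniform strings $x_i$ and $x'_l$ subject to $x_i^{-1}(1)=A_i$ and $(x'_l)^{-1}(1)=A'_l$. Output the set of all $(z,x_i)$ and $(z',x'_l)$.

The hyperedge has at most $s+\delta r=\rho$ elements, and at least two because $z\ne z'$. Enumerating all outcomes lists $\nu$ within the stated time, for a suitable $C_0$.

**Satisfiable case.** Take $f$ from (T1). The set $\{(z,x):x(f(z))=1\}$ has density $1/r$. In every hyperedge, either $f(z)$ lies in some $A_i$, or $f(z)\in B$ and then $f(z')$ lies in some $A'_l$. So this set meets every hyperedge.

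For the other case we need two facts about an arbitrary family $\mathcal F\subseteq2^\Omega$ with $\mu(\mathcal F)\ge\delta/4$.

**Claim A.** *There is a set $B_{\mathcal F}$ of at most $t$ labels such that, in step 2,*
$$\Pr[A_1,\dots,A_s\in\mathcal F\text{ and }B=B_{\mathcal F}]\ge\exp(-O(r^5)).$$

**Proof.** Let $\mathbb Q=\lambda^{\otimes\Omega}$ be the law of $(I_a)_a$ before conditioning. We compare it with a law $\mathbb P$ under which every $A_i$ lies in $\mathcal F$.

Process the labels in a fixed order. At label $a$, let $q_{i,a}$ be the probability that a set drawn from $\mu(\cdot\mid\mathcal F)$ contains $a$, given that it agrees with $A_i$ on the earlier labels. Draw $I_a$ from $\lambda_{(q_{1,a},\dots,q_{s,a})}$. Under the resulting law $\mathbb P$, each $A_i$ has distribution $\mu(\cdot\mid\mathcal F)$.

Let $d(q)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(p)$. The chain rule gives
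$$\sum_{i,a}\mathbb E_{\mathbb P}\,d(q_{i,a})=s\ln\frac1{\mu(\mathcal F)}\le\frac s\delta .\tag{4}$$
If $q<1/s$, then $p-q\ge p\delta/2$. The standard bound $d(q)\ge(p-q)^2/(2p)$ for $q\le p$ thus gives $(1/s-q)_+\le4d(q)/\delta$. By (3) and (4),
$$\mathbb E_{\mathbb P}|B|\le4s/\delta^2\le t/2 .$$
So the event $\mathcal E=\{A_1,\dots,A_s\in\mathcal F,\ |B|\le t\}$ has $\mathbb P(\mathcal E)\ge1/2$.

Next we show that, for every $q\in[0,1]^s$,
$$\mathrm{KL}(\lambda_q\,\|\,\lambda)\le\frac2{|\Omega|}+3r\Big(\frac s\delta\Big)^2\sum_i(q_i-p)^2 .\tag{5}$$
Suppose first that all $q_i\in[1/s,2/s]$. With indices modulo $s$, the only outcomes of $\lambda_q$ are $\{i,i+1\}$, of probability $q_i-1/s$, and $\{i+1\}$, of probability $2/s-q_i$. At $q_i=p$, both probabilities are at least $\delta/s$. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathrm{KL}(\lambda_q\,\|\,\lambda_{(p,\dots,p)})\le\frac{2s}\delta\sum_i(q_i-p)^2 .$$
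Passing to the mixture $\lambda$ adds at most $2/|\Omega|$.

Otherwise some $|q_i-p|\ge\delta/s$. The uniform part of $\lambda$ ensures that $\mathrm{KL}(\lambda_q\|\lambda)\le s+\ln|\Omega|\le3r$. This proves (5) in both cases.

By Pinsker's inequality, $(q-p)^2\le d(q)$. The chain rule, (4) and (5) now give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2+3r(s/\delta)^3=O(r^5).$$
Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\ln(1/\mathbb Q(\mathcal E))-\ln2$. Hence $\mathbb Q(\mathcal E)\ge\exp(-O(r^5))$.

On $\mathcal E$, the set $B$ takes at most $(|\Omega|+1)^t=\exp(O(r^3))$ values. Let $B_{\mathcal F}$ be the most likely one. Conditioning on $|B|\le t$ only increases the probability in the claim. ∎

**Claim B.** *There is a set $J_{\mathcal F}$ of at most $16Kr^K/\delta$ labels such that every $C\subseteq\Omega\setminus J_{\mathcal F}$ with $|C|\le K$ satisfies*
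$$\Pr_{A\sim\mu}[A\in\mathcal F\mid A\supseteq C]\ge\delta/8 .$$

**Proof.** Call a set $C$ of size at most $K$ *bad* if this conditional probability is less than $\mu(\mathcal F)/2$. Bad sets are nonempty. Take a maximal collection of disjoint bad sets, and let $J_{\mathcal F}$ be its union. Every bad set meets $J_{\mathcal F}$.

For $C$ in the collection, the indicators of the events $A\supseteq C$ are independent. After centering and normalizing, they are orthonormal in $L^2(\mu)$. Each has squared inner product at least $p^K\mu(\mathcal F)^2/4$ with the indicator of $\mathcal F$. By Bessel's inequality, the collection has at most $4r^K/\mu(\mathcal F)\le16r^K/\delta$ members. ∎

**Unsatisfiable case.** Let $X'\subseteq X$ have density at least $\delta$. For $z\in L$, let $\mathcal F_z$ consist of the sets $A$ for which at least a $\delta/2$ fraction of the strings with $x^{-1}(1)=A$ satisfy $(z,x)\in X'$. The average of $\mu(\mathcal F_z)$ is at least $\delta/2$. Call $z$ *good* if $\mu(\mathcal F_z)\ge\delta/4$. The good elements have density at least $\delta/4$.

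For good $z$, let $B_z$ and $J_z$ be the sets given by the two claims. Choose $f(z)$ uniformly from $B_z$ and $f'(z)$ uniformly from $J_z$, all independently. Use arbitrary labels where a set is empty or undefined. By (T2),
$$\Pr\big[z,z'\text{ are good and }\pi(B_z)\cap J_{z'}\ne\emptyset\big]\le\theta\cdot t\cdot\frac{16Kr^K}{\delta}\le\frac{\delta^2}{64}.$$
By (T3), with probability at least $\delta^2/64$ both $z$ and $z'$ are good and $\pi(B_z)$ avoids $J_{z'}$.

Fix such a test. By Claim A, with probability at least $\exp(-O(r^5))$ all $A_i$ lie in $\mathcal F_z$ and $B=B_z$. By Claim B, each $A'_l$ then lies in $\mathcal F_{z'}$ with probability at least $\delta/8$. Given all this, each element drawn in step 4 lies in $X'$ with probability at least $\delta/2$. The hyperedge is therefore contained in $X'$ with probability at least
$$\frac{\delta^2}{64}\cdot\exp(-O(r^5))\cdot\Big(\frac\delta8\Big)^{\delta r}\Big(\frac\delta2\Big)^{\rho}\ge\exp(-r^6).\qquad∎$$
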